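\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,bm,booktabs,enumerate,hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Degree Thresholds for Exact Sparse Recovery via Polynomial Penalties:
The Limits of $\ell_1^2-\eta\ell_2^2$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The penalty $\ell_1^2-\eta\ell_2^2$ is a quadratic polynomial in the magnitudes of the entries. We study how much can be gained over $\ell_1$ minimization by globally minimizing any polynomial in the magnitudes, even one designed for the sensing matrix. The setting is noiseless recovery of all $k$-sparse vectors in $\R^n$, with $k\ge2$ and $n\ge2k$. First, if a penalty of degree $d\le k$ succeeds, then a weighted $\ell_1$ norm recovers all $(k-d+1)$-sparse vectors with the same matrix. The weights are equal when the penalty is permutation symmetric, so $\ell_1^2-\eta\ell_2^2$ gains at most one nonzero entry over $\ell_1$. Second, we prove that the number of measurements undergoes a jump at degree $k$. Every penalty of degree at most $k-1$ needs $\Omega(k\ln n/\ln k)$ measurements, which is optimal up to a factor $O(\ln k)$. In contrast, an explicit Toeplitz determinant of degree $k$ succeeds with exactly $2k$ measurements for every $n$. Finally, for symmetric penalties the jump occurs one degree later, and our bounds match: the optimal number of measurements is $\Theta(k\ln(en/k))$ for degrees $1\le d\le k$ and $2k$ for $d>k$. The lower bounds assume no stability, monotonicity or concavity.
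\end{abstract}

\begin{keyword}
compressed sensing \sep exact sparse recovery \sep $\ell_1^2-\eta\ell_2^2$ minimization \sep polynomial penalty \sep null space property \sep measurement lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}

In noiseless compressed sensing, a signal $\bm{x}\in\R^n$ with at most $k$ nonzero entries is to be reconstructed from
$$
	\bm{b}=\bm{A}\bm{x},\qquad \bm{A}\in\R^{m\times n}.
$$
Let $k\ge2$ and $n\ge2k$. No method recovers all such signals when $m<2k$, and $2k$ suitable measurements suffice for $\ell_0$ minimization or Prony's method \cite{FR}. For $\ell_1$ minimization the optimal order is $k\ln(en/k)$. The upper bound follows from the restricted isometry property (RIP) of random matrices \cite{BDDW,Candes}, and the lower bound is due to Linial and Novik \cite{LN} and to Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}.

One purpose of nonconvex penalties is to close this logarithmic gap. For $\ell_p$ minimization with $0<p<1$, the logarithmic term is multiplied by $p$ \cite{CS,FPRU}. Other separable penalties do less well. Gribonval and Nielsen \cite{GN} showed that a large class of them is at least as good as $\ell_1$, and Chen and Gu \cite{CG} proved that the weakly convex members of that class have exactly the null space constant of $\ell_1$. For nonseparable penalties such as $\ell_1-\ell_2$ \cite{YLHX}, Tran and Webster \cite{TW} proved that symmetry, concavity on the nonnegative orthant and a mild strictness condition make the null space property (NSP) of $\ell_1$ sufficient for recovery.

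Li and Ding \cite{LD} introduced the weighted difference of squared norms (WDSN)
$$
	\mathcal{R}_\eta(\bm{x}):=\|\bm{x}\|_1^2-\eta\|\bm{x}\|_2^2,\qquad 0\le\eta\le1 .
$$
Yu and Huang \cite{YH} recently developed its recovery theory. They proved exact recovery under an augmented NSP, and stable recovery under a bound on the restricted isometry constant $\delta_{2k}$. Both conditions are sufficient conditions, and both become more demanding as $\eta$ grows. This leaves open how much a sharper analysis, another value of $\eta$, or a redesigned penalty of the same kind could achieve.

Our starting point is that squaring the norms turns the penalty into a polynomial in $|\bm{x}|:=(|x_1|,\ldots,|x_n|)$:
\begin{equation}\label{eq:wdsn}
	\mathcal{R}_\eta(\bm{x})=(1-\eta)\|\bm{x}\|_1^2+2\eta\sum_{i<j}|x_i||x_j| .
\end{equation}
The $\ell_1$ norm is a polynomial of degree one in $|\bm{x}|$. We therefore consider the model
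\begin{equation}\label{eq:model}
	\min_{\bm{z}\in\R^n}\ P(|\bm{z}|)\quad\mbox{s.t. }\bm{A}\bm{z}=\bm{b},
\end{equation}
where $P$ is an arbitrary real polynomial, which may depend on $\bm{A}$ and $k$. Let $m^*(n,k,d)$ be the least $m$ for which some $\bm{A}$ and some $P$ of degree at most $d$ make every $k$-sparse $\bm{x}$ the unique global minimizer of \eqref{eq:model} with $\bm{b}=\bm{A}\bm{x}$. Let $m^*_{\rm sym}(n,k,d)$ be the same quantity for symmetric polynomials $P$. A degree of $k+1$ trivially gives $2k$, because the elementary symmetric polynomial of that degree vanishes at $|\bm{z}|$ exactly when $\bm{z}$ is $k$-sparse. Tomi\'c, Widdershoven and De Lathauwer \cite{TWL} use this polynomial in the squared entries for sparse approximation. We know of no earlier lower bound for \eqref{eq:model} over the polynomials of a given degree $d\ge2$.

There are two obstacles to such a bound. The lower bounds that apply to every decoder \cite{CDD,DIPW,FPRU} assume stability and say nothing about exact recovery. The volume argument for exact recovery in \cite{FPRU} uses a triangle inequality for the penalty, whereas $P$ may have coefficients of any sign and of widely different sizes.

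This paper makes four contributions. First, for each fixed matrix, a penalty of degree $d\le k$ gains at most $d-1$ nonzero entries over the best weighted $\ell_1$ norm (Theorem~\ref{thm:comparison}). In particular, WDSN gains at most one entry over $\ell_1$ for every real $\eta$, and this gain occurs on some matrices for all $0<\eta\le1$. Second, no symmetric penalty of degree at most $k$ improves on the order $k\ln(en/k)$ (Theorem~\ref{thm:symmetric}). Third, and this is the main lower bound, every penalty of degree at most $k-1$ needs at least $k\ln n/(210\ln k)$ measurements (Theorem~\ref{thm:general}). Fourth, an explicit nonsymmetric penalty of degree $k$ needs only $2k$ (Theorem~\ref{thm:toeplitz}). For $k\ge2$ and $n\ge2k$, these results give the following values.
\begin{center}
\begin{tabular}{ccc}
	\toprule
	Degree & $m^*(n,k,d)$ & $m^*_{\rm sym}(n,k,d)$\\
	\midrule
	$1\le d\le k-1$ & $k\ln(en/k)$ up to a factor $O(\ln k)$ & $\Theta(k\ln(en/k))$\\
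	$d=k$ & $2k$ & $\Theta(k\ln(en/k))$\\
	$d\ge k+1$ & $2k$ & $2k$\\
	\bottomrule
\end{tabular}
\end{center}
The factor $O(\ln k)$ can be replaced by $O(1/\epsilon)$ when $d\le(1-\epsilon)k$. We do not know whether it can be removed for $d$ close to $k$. All results concern global minimizers and noiseless data.

Section~\ref{sec:nsp} compares polynomial penalties with weighted $\ell_1$ norms. Sections~\ref{sec:symmetric} and~\ref{sec:general} prove the measurement bounds for symmetric and for general penalties. Section~\ref{sec:toeplitz} constructs the penalty of degree $k$, and Section~\ref{sec:conclusion} contains concluding remarks.

\section{Exact Recovery and the Null Space Property}\label{sec:nsp}

This section derives null space inequalities that every successful polynomial penalty imposes on the matrix. We write $[n]:=\{1,\ldots,n\}$. The columns of $\bm{A}$ are $\bm{a}_j$, its null space is $\Nul(\bm{A})$, and $\bm{A}_I$ consists of the columns indexed by $I$. The indicator vector of $J$ is $\bm{1}_J$, and $\bm{e}_j:=\bm{1}_{\{j\}}$. We put $\bm{u}^J:=\prod_{j\in J}u_j$ and $E_s(\bm{u}):=\sum_{|J|=s}\bm{u}^J$. The magnitudes of the entries of $\bm{h}$ are $h_1^*\ge h_2^*\ge\cdots$, and $\sigma_q(\bm{h})_1:=\sum_{j>q}h_j^*$. A form is a homogeneous polynomial.

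\begin{definition}[Exact pairs]\label{def:exact}
	The pair $(\bm{A},P)$ is called $k$-exact if $P(|\bm{x}|)<P(|\bm{z}|)$ whenever $\|\bm{x}\|_0\le k$, $\bm{A}\bm{z}=\bm{A}\bm{x}$ and $\bm{z}\ne\bm{x}$. It is called weakly $k$-exact if the same holds with $\le$ in place of $<$.
\end{definition}

\begin{remark}\label{rem:basic}
	Both properties are preserved when columns are deleted and the corresponding variables are set to zero. They are also preserved when $\bm{a}_j$ is replaced by $\lambda_j\bm{a}_j$ and $P(\bm{u})$ by $P(\lambda_1u_1,\ldots,\lambda_nu_n)$, with all $\lambda_j>0$. In a $k$-exact pair, distinct $k$-sparse vectors have distinct measurements. Hence every nonzero null vector has more than $2k$ nonzero entries, and $m\ge2k$ if $n\ge2k$. Finally, for positive weights $w_j$, the pair $(\bm{A},\sum_jw_ju_j)$ is $r$-exact if and only if
	\begin{equation}\label{eq:wnsp}
		2\sum_{j\in S}w_j|h_j|<\sum_{j}w_j|h_j|
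		\quad\mbox{for all }\bm{h}\in\Nul(\bm{A})\setminus\{\bm{0}\},\ |S|\le r .
	\end{equation}
	This is the classical NSP \cite[Chapter 4]{FR} after a rescaling of the columns.
\end{remark}

Near a sparse point, the penalty behaves like a weighted $\ell_1$ norm in the coordinates that vanish there. The first lemma makes use of this.

\begin{lemma}[Local weights]\label{lem:local}
	Let $(\bm{A},P)$ be weakly $k$-exact, and let $\bm{u}\ge\bm{0}$ have support $B$. Set $w_j:=|\partial_jP(\bm{u})|$ for $j\notin B$ and $w_j:=0$ for $j\in B$. Then
	$$
		2\sum_{j\in S}w_j|h_j|\le\sum_jw_j|h_j|
		\quad\mbox{for all }\bm{h}\in\Nul(\bm{A})\mbox{ and all $S$ with }|S\cup B|\le k .
	$$
\end{lemma}

\begin{proof}
	We may assume that $S\cap B=\varnothing$. Let $\bm{g}:=\nabla P(\bm{u})$. Choose $\bm{\xi}$ supported on $S$ with $\xi_j\in\{\pm1\}$ and $g_j\xi_jh_j=-w_j|h_j|$ for $j\in S$. For $\epsilon\in\{\pm1\}$ and $\tau>0$, the vector $\bm{x}:=\bm{u}+\epsilon\tau\bm{\xi}$ is $k$-sparse. The right derivative of $t\mapsto P(|\bm{x}+t\epsilon\bm{h}|)$ at $t=0$ is therefore nonnegative. Letting $\tau\downarrow0$ in this derivative gives
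	$$
		\epsilon\sum_{j\in B}g_jh_j+\sum_{j\in S}g_j\xi_jh_j+\sum_{j\notin S\cup B}g_j|h_j|\ge0 .
	$$
	Adding the inequalities for $\epsilon=1$ and $\epsilon=-1$ removes the first sum. Since $g_j\le w_j$ for $j\notin B$, we obtain $\sum_{j\in S}w_j|h_j|\le\sum_{j\notin S}w_j|h_j|$.
\end{proof}

For $B=\varnothing$, this is close to the small-amplitude comparison with $\ell_1$ in \cite[Theorem 2]{CG}. A polynomial penalty may have no linear term, so we have to combine the weights from many points $\bm{u}$.

\begin{theorem}[Comparison with weighted $\ell_1$]\label{thm:comparison}
	Let $1\le d\le k$, and let $(\bm{A},P)$ be $k$-exact with $\deg P\le d$. Then there are weights $w_j>0$ such that $(\bm{A},\sum_jw_ju_j)$ is $(k-d+1)$-exact. If $P$ is symmetric, one may take all $w_j=1$.
\end{theorem}

\begin{proof}
	Put $r:=k-d+1$. For $|B|\le d-1$ and $j\notin B$, let $w_j^B$ be the average of $|\partial_jP(\bm{u})|$ over $\bm{u}\in(0,1)^B$, with all other coordinates equal to zero. Put $w_j^B:=0$ for $j\in B$. Thus, for $j\notin B$, one has $w_j^B>0$ exactly when $P$ contains a monomial $u_j\bm{u}^{\bm{\gamma}}$ with $\supp\bm{\gamma}\subseteq B$. We show that $\bm{w}:=\sum_B\bm{w}^B$ satisfies \eqref{eq:wnsp}.

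	Fix $\bm{h}\in\Nul(\bm{A})\setminus\{\bm{0}\}$ with support $I$. It is enough to consider $S\subseteq I$ with $|S|\le r$. Define
	$$
		\Gamma(B,S):=\sum_jw_j^B|h_j|-2\sum_{j\in S}w_j^B|h_j| .
	$$
	By Lemma~\ref{lem:local}, $\Gamma(B,S')\ge0$ whenever $|S'\cup B|\le k$. In particular, all $\Gamma(B,S)$ are nonnegative, and we need one of them to be positive.

	If $d=1$, then $P=P(\bm{0})+\sum_jg_ju_j$ and $w_j=|g_j|$. Let $S_+:=\{j\in S:g_j>0\}$. Exactness for $\bm{x}=-\bm{h}_{S_+}$ and $\bm{z}=\bm{x}+\bm{h}$ gives $\sum_{j\in S}|g_j||h_j|<\sum_{j\notin S}g_j|h_j|$, as required. Assume from now on that $d\ge2$. We shall use the implication
	\begin{equation}\label{eq:room}
		|S\cup B|\le k-1\ \mbox{ and }\ w_j^B|h_j|>0\mbox{ for some }j
		\quad\Longrightarrow\quad\Gamma(B,S)>0 .
	\end{equation}
	Indeed, some such $j$ lies outside $S$, since otherwise $\Gamma(B,S)<0$. For this $j$ one has $\Gamma(B,S)=\Gamma(B,S\cup\{j\})+2w_j^B|h_j|>0$.

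	We claim that $P$ contains a monomial in the variables indexed by $I$ in which some exponent equals one. Suppose not, and restrict $P$ to these variables. Then $\partial_jP(\bm{u})=0$ whenever $u_j=0$. Let $G:=\sum_{j\in I}|h_j|\,\partial_jP$. For a $k$-sparse $\bm{u}\ge\bm{0}$, put $x_j:=\operatorname{sign}(h_j)u_j$. The function $t\mapsto P(|\bm{x}+t\bm{h}|)$ is differentiable at $0$ with derivative $G(\bm{u})$, and it has a minimum there. Hence $G$ vanishes at every nonnegative $k$-sparse vector. Each monomial of $G$ involves fewer than $k$ variables, so $G\equiv0$. It follows that $P(|\bm{h}|)-P(\bm{0})=\int_0^1G(t|\bm{h}|)\,dt=0$, which contradicts exactness at $\bm{x}=\bm{0}$.

	The claim provides $B\subseteq I$ and $j\in I\setminus B$ with $|B|\le d-1$ and $w_j^B|h_j|>0$. Suppose that $\Gamma(\cdot,S)$ vanishes identically. By \eqref{eq:room}, $|S\cup B|=k$, so $|S|=r$, $|B|=d-1$ and $S\cap B=\varnothing$. Since $\Gamma(B,S)=0$, some $l\in S$ has $w_l^B>0$. Thus $P$ contains a monomial $u_l\bm{u}^{\bm{\gamma}}$ with $B':=\supp\bm{\gamma}\subseteq B$. If $B'\ne B$, then \eqref{eq:room} gives $\Gamma(B',S)>0$. If $B'=B$, the degree bound forces the monomial to be $u_l\bm{u}^B$. In that case pick $i\in B$ and put $B'':=(B\setminus\{i\})\cup\{l\}$. Then $w_i^{B''}|h_i|>0$ and $|S\cup B''|=k-1$, so $\Gamma(B'',S)>0$. Both cases are contradictions.

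	Hence $\bm{w}\ge\bm{0}$ satisfies \eqref{eq:wnsp}. By compactness of the unit sphere of $\Nul(\bm{A})$, so does $\bm{w}+\epsilon\bm{1}_{[n]}$ for small $\epsilon>0$. If $P$ is symmetric, all entries of this vector are equal.
\end{proof}

To see that the gain $d-1$ can occur, we characterize recovery by elementary symmetric polynomials. The characterization is used again in Section~\ref{sec:symmetric}.

\begin{lemma}[Null space criterion for $E_s$]\label{lem:esp}
	Let $1\le s\le q\le n$. The pair $(\bm{A},E_s)$ is weakly $q$-exact if and only if every $\bm{h}\in\Nul(\bm{A})$ satisfies
	\begin{equation}\label{eq:esp}
		E_i(h_1^*,\ldots,h_{q-s+i}^*)\le E_i(h_{q+1}^*,\ldots,h_n^*),\qquad i=1,\ldots,s .
	\end{equation}
	If, in addition, the inequality with $i=s$ is strict for $\bm{h}\ne\bm{0}$, then the pair is $q$-exact.
\end{lemma}

\begin{proof}
	Let $|S|=q$, and let $\bm{v}\ge\bm{0}$ be supported in $S$. Expanding in $\bm{v}$ gives
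	\begin{equation}\label{eq:expand}
		E_s(\bm{v}+|\bm{h}_{S^c}|)-E_s(\bm{v}+|\bm{h}_S|)
		=\sum_{\substack{B\subseteq S\\|B|<s}}\bm{v}^B
		\Bigl[E_{s-|B|}(|\bm{h}_{S^c}|)-E_{s-|B|}(|\bm{h}_{S\setminus B}|)\Bigr].
	\end{equation}
	Assume \eqref{eq:esp}. Then every bracket is nonnegative. For $\bm{x}$ supported in $S$, take $\bm{v}:=|\bm{x}+\bm{h}_S|$. Then $|\bm{x}+\bm{h}|=\bm{v}+|\bm{h}_{S^c}|$ and $|\bm{x}|\le\bm{v}+|\bm{h}_S|$, so $E_s(|\bm{x}+\bm{h}|)\ge E_s(|\bm{x}|)$. The inequality is strict if the bracket for $B=\varnothing$ is positive.

	Conversely, let $S$ index $q$ largest entries of $|\bm{h}|$, and let $B$ index the $s-i$ smallest of these. Put $\bm{v}:=t\bm{1}_B$ with $t>0$. Choose $\bm{x}$ with $|\bm{x}|=\bm{v}+|\bm{h}_S|$ and with signs opposite to those of $\bm{h}$. Then $|\bm{x}+\bm{h}|=\bm{v}+|\bm{h}_{S^c}|$, so weak exactness makes \eqref{eq:expand} nonnegative. Dividing by $t^{s-i}$ and letting $t\to\infty$ gives \eqref{eq:esp}.
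\end{proof}

\begin{proposition}\label{prop:sharp}
	For all $2\le d\le k$ there is a matrix $\bm{A}$ such that $(\bm{A},E_d)$ is $k$-exact and $(\bm{A},E_1)$ is weakly $(k-d+2)$-exact, but not $(k-d+2)$-exact.
\end{proposition}

\begin{proof}
	Put $r:=k-d+1$. Let $\Nul(\bm{A})$ be spanned by the vector $\bm{h}$ with $r+1$ entries equal to $1$ and $N$ entries equal to $(r+1)/N$. For $N\ge r+1$, its $r+1$ largest entries carry exactly half of its $\ell_1$ norm, which proves the assertions about $E_1$. Now consider \eqref{eq:esp} with $q=k$ and $s=d$, and let $N\to\infty$. Since $r+1\le k$, the right-hand side tends to $(r+1)^i/i!$. The left-hand side equals $r$ for $i=1$ and tends to $\binom{r+1}{i}<(r+1)^i/i!$ for $i\ge2$. Hence all the inequalities are strict for large $N$.
\end{proof}

\begin{corollary}[The gain of WDSN]\label{cor:wdsn}
	Let $2\le k\le n$.
	\begin{enumerate}[(i)]
		\item For any $\eta\in\R$, if $\mathcal{R}_\eta$ minimization recovers all $k$-sparse vectors, then $\ell_1$ minimization with the same matrix recovers all $(k-1)$-sparse vectors.
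		\item For $0\le\eta\le1$, if $\ell_1$ minimization recovers all $k$-sparse vectors, then so does $\mathcal{R}_\eta$ minimization.
		\item For large $n$ there is a matrix with which $\mathcal{R}_\eta$ minimization recovers all $k$-sparse vectors for every $0<\eta\le1$, while $\ell_1$ minimization does not.
	\end{enumerate}
	Here recovery means that the signal is the unique global minimizer.
\end{corollary}

\begin{proof}
	Part (i) is Theorem~\ref{thm:comparison} with $d=2$. Part (iii) follows from Proposition~\ref{prop:sharp} and \eqref{eq:wdsn}. For (ii), let $\bm{h}$ be a nonzero null vector. The NSP gives $H:=\sum_{j\le k}h_j^*<\sigma:=\sigma_k(\bm{h})_1$. Therefore
	$$
		2E_2(h_1^*,\ldots,h_k^*)\le H^2-h_k^*H<\sigma^2-h_k^*\sigma\le2E_2(h_{k+1}^*,\ldots,h_n^*).
	$$
	By Lemma~\ref{lem:esp}, $(\bm{A},E_2)$ is $k$-exact, and \eqref{eq:wdsn} completes the proof.
\end{proof}

\begin{remark}
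	Part (ii) is included for comparison and is not new. It also follows from \cite[Theorem 3.1]{TW}, applied to $\sqrt{\mathcal{R}_\eta}$. Part (i) limits every possible refinement of the exact recovery conditions in \cite{YH}: any such condition of order $k$ must imply the classical NSP of order $k-1$.
\end{remark}

\section{Measurement Bounds for Symmetric Penalties}\label{sec:symmetric}

Theorem~\ref{thm:comparison} says little when $d$ is close to $k$. For symmetric penalties we now obtain the full order $k\ln(en/k)$ for every $d\le k$.

We equip the range of $\bm{A}$ with the norm $\|\bm{b}\|_{\bm{A}}:=\min\{\|\bm{y}\|_1:\bm{A}\bm{y}=\bm{b}\}$. By comparing volumes, a set of points of norm at most $\rho$ with pairwise distances at least $\epsilon$ has at most
\begin{equation}\label{eq:volume}
	(1+2\rho/\epsilon)^m
\end{equation}
elements. The next lemma adapts the argument of \cite[Lemma 2.4]{FPRU} to a condition weaker than the NSP.

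\begin{lemma}[Packing]\label{lem:packing}
	Let $2\le q\le N$ and $\bm{A}\in\R^{m\times N}$. Suppose that every $\bm{h}\in\Nul(\bm{A})$ satisfies
	\begin{equation}\label{eq:weak}
		j\,h_j^*\le e\,\sigma_q(\bm{h})_1,\qquad j=1,\ldots,q .
	\end{equation}
	Then $m\ge\frac{q}{18}\ln\frac{N}{2q}$.
\end{lemma}

\begin{proof}
	We may assume that $N>2q$. Let $t:=\lfloor q/2\rfloor\ge q/3$. By \cite[Lemma 2.3]{FPRU}, there are at least $(N/(4t))^{t/2}$ subsets of $[N]$ of size $t$ whose pairwise intersections have fewer than $t/2$ elements. For two of them, $\bm{v}:=\bm{1}_J-\bm{1}_{J'}$ has $g$ nonzero entries, where $t<g\le q$.

	Suppose that $\bm{A}\bm{y}=\bm{A}\bm{v}$ and $\|\bm{y}\|_1<g/8$. Fewer than $g/2$ entries of $\bm{y}$ exceed $1/4$ in magnitude. Hence the null vector $\bm{h}:=\bm{v}-\bm{y}$ has $h_j^*\ge3/4$ for $j=\lceil g/2\rceil$. Thus $jh_j^*\ge3g/8$, while $\sigma_q(\bm{h})_1\le\|\bm{y}\|_1<g/8$. This contradicts \eqref{eq:weak}.

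	The points $\bm{A}\bm{1}_J$ therefore have norm at most $t$ and pairwise distances at least $t/8$. By \eqref{eq:volume}, $(N/(4t))^{t/2}\le17^m$. The assertion follows from $\ln17<3$.
\end{proof}

\begin{remark}\label{rem:weighted}
	Let $q\ge2$. Suppose that $\bm{w}\ge\bm{0}$ has $N\ge1$ nonzero entries and that $2\sum_{j\in S}w_j|h_j|\le\sum_jw_j|h_j|$ for all null vectors and all $|S|\le q$. Then $m\ge\frac{q}{18}\ln\frac{N}{2q}$. This is trivial for $N\le2q$. Otherwise, apply Lemma~\ref{lem:packing} to the columns $\bm{a}_j/w_j$ with $w_j>0$.
\end{remark}

We next simplify the penalty by sending some variables to infinity. Symmetry is not needed for this step.

\begin{lemma}[Reduction to a squarefree form]\label{lem:reduction}
	Let $(\bm{A},P)$ be weakly $k$-exact with $1\le\deg P\le d\le k$. Then there are integers $\nu\ge0$ and $s\ge1$ with $2\nu+s\le d$, a set $I$ obtained by deleting $\nu$ indices, and a nonzero form
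	\begin{equation}\label{eq:reduced}
		Q(\bm{u})=\sum_{J\subseteq I,\ |J|=s}W(J)\,\bm{u}^J+\sum_{i\in I}c_iu_i^s,
		\qquad\mbox{with }\bm{c}=\bm{0}\mbox{ if }s=1,
	\end{equation}
	such that $(\bm{A}_I,Q)$ is weakly $(k-\nu)$-exact. If $s\ge3$ or $W\equiv0$, then $c_ih_i=0$ for all $i\in I$ and $\bm{h}\in\Nul(\bm{A}_I)$. If $P$ is symmetric, so is $Q$.
\end{lemma}

\begin{proof}
	Replace $\bm{x},\bm{z}$ by $t\bm{x},t\bm{z}$ in Definition~\ref{def:exact} and let $t\to\infty$. This shows that the homogeneous part of $P$ of highest degree is weakly $k$-exact. We start from this form.

	Suppose that the current form $Q$ has degree $s$ and is weakly $q$-exact, with $q\ge1$. Suppose also that it contains a monomial in at least two variables in which some $u_i$ has exponent at least two. Write $Q=\sum_{j=0}^su_i^jQ_j$, where $Q_j$ is a form of degree $s-j$ in the other variables. Let $p$ be the largest index below $s$ with $Q_p\ne0$, so that $2\le p\le s-1$. Let $x_i=z_i=0$, $\|\bm{x}\|_0\le q-1$ and $\bm{A}\bm{z}=\bm{A}\bm{x}$. For all $t>0$ we have
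	$$
		0\le Q(|\bm{z}+t\bm{e}_i|)-Q(|\bm{x}+t\bm{e}_i|)=\sum_{j\le p}t^j\bigl[Q_j(|\bm{z}|)-Q_j(|\bm{x}|)\bigr],
	$$
	because $Q_s$ is constant. Letting $t\to\infty$ shows that $Q_p$ is weakly $(q-1)$-exact after column $i$ is deleted. We replace $Q$ by $Q_p$.

	Each step preserves symmetry, lowers the degree by at least two and leaves it positive. After $\nu$ steps we therefore have $2\nu+s\le d$, and in particular $k-\nu\ge1$. When no further step is possible, every monomial is squarefree or a pure power. This is \eqref{eq:reduced}.

	Finally, let $s\ge3$ or $W\equiv0$; in either case $s\ge2$. For $\bm{h}\in\Nul(\bm{A}_I)$, one has $Q(|\bm{e}_i+t\bm{h}|)=c_i+sc_ih_it+O(t^2)$ as $t\to0$. This function is minimal at $t=0$, so $c_ih_i=0$.
\end{proof}

\begin{theorem}[Symmetric penalties of degree at most $k$]\label{thm:symmetric}
	Let $k\ge2$ and $n\ge2k$. If $(\bm{A},P)$ is $k$-exact and $P$ is symmetric with $\deg P\le k$, then
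	$$
		m\ge\frac{k}{37}\ln\frac{en}{k} .
	$$
	In particular, this bound holds for $\mathcal{R}_\eta$ minimization with any $\eta\in\R$.
\end{theorem}

\begin{proof}
	If $P$ is constant, then $\bm{A}$ is injective and $m\ge n\ge k\ln(en/k)$. Otherwise apply Lemma~\ref{lem:reduction}, and put $q:=k-\nu$. Then $q\ge k/2$ and $|I|\ge3n/4$. Moreover $q\ge\nu+s$, and $q\ge2$ whether or not $\nu=0$. If $\bm{A}_I$ is injective, then $m\ge3n/4$ and we are done. Assume that it is not.

	By symmetry, $Q=WE_s+c\sum_iu_i^s$ with scalars $W$ and $c$. Since there is a nonzero null vector, Lemma~\ref{lem:reduction} shows that $W\ne0$, and that $c=0$ unless $s=2$. We verify \eqref{eq:weak} for $\bm{h}\in\Nul(\bm{A}_I)\setminus\{\bm{0}\}$. Write $\sigma:=\sigma_q(\bm{h})_1$.

	Let $s=2$. Take $S$ to index the $q-1$ largest entries of $|\bm{h}|$, and let $i$ index the next one. Lemma~\ref{lem:local} with $\bm{u}=\bm{e}_i$ has weights $w_j=|W|$ for $j\ne i$. It gives $h_1^*+\cdots+h_{q-1}^*\le\sigma$. Hence $jh_j^*\le2\sigma$ for all $j\le q$.

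	Let $s\ne2$. The vector $\bm{h}$ has more than $2k$ nonzero entries, so $E_s(|\bm{h}|)>0$. Since $Q(|\bm{h}|)\ge Q(\bm{0})=0$, we have $W>0$. Thus \eqref{eq:esp} holds. The case $i=1$ gives $jh_j^*\le\sigma$ for $j\le q-s+1$. For larger $j\le q$, take $i:=j-q+s\le j$ to obtain
	$$
		\binom{j}{i}(h_j^*)^i\le E_i(h_1^*,\ldots,h_j^*)\le\frac{\sigma^i}{i!} .
	$$
	Since $\bigl(j(j-1)\cdots(j-i+1)\bigr)^{1/i}\ge(j!)^{1/j}\ge j/e$, this gives $jh_j^*\le e\sigma$.

	Lemma~\ref{lem:packing} now yields $36m\ge k\ln(3n/(8k))$. Adding $m\ge2k$ and using $\ln(8/3)<1$ proves the theorem.
\end{proof}

\section{Measurement Bounds for General Penalties}\label{sec:general}

We now allow the coefficients of $P$ to be adapted to the columns of $\bm{A}$. One bound follows directly from the comparison theorem.

\begin{corollary}\label{cor:gap}
	Let $n\ge2k$ and $1\le d\le k-1$. If $(\bm{A},P)$ is $k$-exact and $\deg P\le d$, then $m\ge\frac{k-d+1}{19}\ln\frac{en}{k}$.
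\end{corollary}

\begin{proof}
	Let $r:=k-d+1\ge2$. Theorem~\ref{thm:comparison} and Remark~\ref{rem:weighted} give $18m\ge r\ln(n/(2r))$. Adding $m\ge2r$ gives $19m\ge r\ln(en/r)\ge r\ln(en/k)$.
\end{proof}

For $d=k-1$, this together with $m\ge 2k$ gives only $m=\Omega(k+\ln n)$. The rest of the section raises it to $\Omega(k\ln n/\ln k)$. The difficulty is that the coefficients $W(J)$ in \eqref{eq:reduced} may be extremely uneven. We first rescale the columns so that no linear functional is concentrated on a few of them. This forces many sets $J$ to have coefficients that are not much smaller than those of nearby sets. We then show that the measurements $\bm{A}\bm{1}_J$ of these sets are far apart.

\begin{definition}[Balanced matrices]
	Let $p\ge1$ be an integer and $\beta>0$. A matrix $\bm{A}$ is called $(p,\beta)$-balanced if
	$$
		\langle\bm{f},\bm{a}_j\rangle^{2p}\le\beta\sum_l\langle\bm{f},\bm{a}_l\rangle^{2p}
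		\qquad\mbox{for all }\bm{f}\in\R^m\mbox{ and all }j .
	$$
\end{definition}

Balanced matrices will be obtained from the following reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford. Its conclusion says that all leverage scores of the matrix with rows $\theta_j\bm{v}_j^\top$ are at most $\alpha$.

\begin{lemma}[{\cite[Lemma 1]{CLMMPS}}]\label{lem:reweight}
	Let $\bm{v}_1,\ldots,\bm{v}_n\in\R^D$ and $\alpha>0$. There are $\theta_1,\ldots,\theta_n\in[0,1]$, at most $D/\alpha$ of them different from $1$, such that $\theta_j^2\langle\bm{\phi},\bm{v}_j\rangle^2\le\alpha\sum_l\theta_l^2\langle\bm{\phi},\bm{v}_l\rangle^2$ for all $\bm{\phi}\in\R^D$ and all $j$.
\end{lemma}

In the next three lemmas, $\bm{A}\in\R^{m\times N}$ is $(p,\beta)$-balanced. The form $Q$ is as in \eqref{eq:reduced}, with $I=[N]$ and $W\not\equiv0$, and $(\bm{A},Q)$ is weakly $q$-exact for some $q\ge s+1$. For $|B|=s-1$, we put $W_B(l):=|W(B\cup\{l\})|$ for $l\notin B$ and $W_B(l):=0$ for $l\in B$.

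\begin{lemma}[Spread of the coefficients]\label{lem:spread}
	Let $|B|=s-1$. Then
	\begin{equation}\label{eq:WB-nsp}
		2\sum_{l\in S}W_B(l)|h_l|\le\sum_lW_B(l)|h_l|
		\quad\mbox{for }\bm{h}\in\Nul(\bm{A}),\ |S|\le q-s+1,
	\end{equation}
	and
	\begin{equation}\label{eq:spread}
		W_B(j)^{2p}\le\beta\sum_lW_B(l)^{2p}\qquad\mbox{for all }j .
	\end{equation}
\end{lemma}

\begin{proof}
	For $l\notin B$ one has $\partial_lQ(\bm{1}_B)=W(B\cup\{l\})$, so \eqref{eq:WB-nsp} is Lemma~\ref{lem:local}. If $\bm{A}\bm{z}=\bm{a}_j$, then \eqref{eq:WB-nsp} with $\bm{h}=\bm{z}-\bm{e}_j$ and $S=\{j\}$ gives $\sum_lW_B(l)|z_l|\ge W_B(j)$. Equality holds for $\bm{z}=\bm{e}_j$. By linear programming duality, there is $\bm{f}\in\R^m$ with $\langle\bm{f},\bm{a}_j\rangle=W_B(j)$ and $|\langle\bm{f},\bm{a}_l\rangle|\le W_B(l)$ for all $l$. Since $\bm{A}$ is balanced, \eqref{eq:spread} follows.
\end{proof}

Choose $B$ with $W_B\not\equiv0$. Applying \eqref{eq:spread} to its largest value shows that $W_B$ has at least $1/\beta$ nonzero values. In particular, $N\beta\ge1$. We put
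$$
	\Lambda:=(4sN\beta)^{1/(2p)}\ge1 .
$$
A set $J$ of size $s$ is called \emph{regular} if $W(J)\ne0$ and
\begin{equation}\label{eq:regular}
	|W(K)|\le\Lambda^{|K\setminus J|}\,|W(J)|\qquad\mbox{for every $K$ of size $s$}.
\end{equation}

\begin{lemma}[Number of regular sets]\label{lem:count}
	There are at least $(2s\beta)^{-s}$ regular sets.
\end{lemma}

\begin{proof}
	For a tuple $\bm{j}\in[N]^s$, let $F(\bm{j}):=|W(\{j_1,\ldots,j_s\})|^{2p}$ if its entries are distinct, and $F(\bm{j}):=0$ otherwise. For $T\subseteq[s]$, let $F_T(\bm{j})$ be the sum of $F$ over all tuples that agree with $\bm{j}$ outside $T$. Put $Z:=\sum_{\bm{j}}F(\bm{j})>0$. Applying \eqref{eq:spread} to the positions in $T$, one at a time, gives
	\begin{equation}\label{eq:iterated}
		F(\bm{j})\le\beta^{|T|}F_T(\bm{j}).
	\end{equation}
	In particular, $F(\bm{j})\le\beta^sZ$.

	Call $\bm{j}$ bad for $T$ if $F(\bm{j})<(4sN)^{-|T|}F_T(\bm{j})$. Since $\sum_{\bm{j}}F_T(\bm{j})=N^{|T|}Z$, the tuples that are bad for $T$ contribute at most $(4s)^{-|T|}Z$ to $Z$. Moreover,
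	$$
		\sum_{\varnothing\ne T\subseteq[s]}(4s)^{-|T|}=\Bigl(1+\frac{1}{4s}\Bigr)^s-1\le e^{1/4}-1<\frac12 .
	$$
	Hence at least $\beta^{-s}/2$ tuples have $F(\bm{j})>0$ and are bad for no $T$. They give at least $\beta^{-s}/(2\,s!)\ge(2s\beta)^{-s}$ distinct sets.

	Let $J$ be the set of entries of such a tuple $\bm{j}$, and let $|K|=s$. Arrange $K$ as a tuple $\bm{j}'$ that agrees with $\bm{j}$ outside a set $T$ of $|K\setminus J|$ positions. By \eqref{eq:iterated},
	$$
		F(\bm{j}')\le\beta^{|T|}F_T(\bm{j}')=\beta^{|T|}F_T(\bm{j})\le(4sN\beta)^{|T|}F(\bm{j}).
	$$
	Taking $2p$-th roots gives \eqref{eq:regular}.
\end{proof}

The next lemma uses the fact that the sparsity level exceeds the degree. We compare the penalty along two parallel segments with almost the same measurements. It has a corner on one of them and is affine on the other.

\begin{lemma}[Separation of regular sets]\label{lem:separation}
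	Assume also that $\bm{c}=\bm{0}$ in \eqref{eq:reduced}. Then any two distinct regular sets $J,J'$ satisfy
	$$
		\|\bm{A}\bm{1}_J-\bm{A}\bm{1}_{J'}\|_{\bm{A}}\ge\frac{1}{12s^2\Lambda^2}.
	$$
\end{lemma}

\begin{proof}
	Put $\kappa:=s\Lambda\ge1$, and let $\bm{A}\bm{y}=\bm{A}\bm{1}_J-\bm{A}\bm{1}_{J'}$. We may assume that $\kappa\|\bm{y}\|_1\le1$, since otherwise $\|\bm{y}\|_1$ exceeds the asserted bound. We may also assume that $M:=|W(J)|\ge|W(J')|$. Fix $l\in J\setminus J'$.

	We first bound the effect of the perturbation $\bm{y}$. Let $G\in\{J,J'\}$ and $\overline{Q}(\bm{u}):=\sum_K|W(K)|\bm{u}^K$. Expanding around $\bm{1}_G$ gives
	$$
		\overline{Q}(\bm{1}_G+\bm{v})=\sum_{|U|\le s}\zeta_U\bm{v}^U,\qquad
		\zeta_U:=\sum_{K\supseteq U,\ K\setminus U\subseteq G}|W(K)| .
	$$
	The sum defining $\zeta_U$ has at most $\binom{s}{|U|}\le s^{|U|}$ terms, and each has $|K\setminus G|\le|U|$. Since $G$ is regular, $0\le\zeta_U\le M\kappa^{|U|}$. Thus $\overline{Q}(\bm{1}_G+\bm{v})$ is dominated, coefficient by coefficient, by $M\prod_j(1+\kappa v_j)$.

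	Let $\bm{x}:=\bm{1}_G-t\bm{e}_l$ with $0\le t\le2$, and let $\bar{\bm{x}}:=\bm{1}_G+2\bm{e}_l\ge|\bm{x}|$. Expanding the products shows that $|(\bm{x}\pm\bm{y})^K-\bm{x}^K|\le(\bar{\bm{x}}+|\bm{y}|)^K-\bar{\bm{x}}^K$ for every $K$. Consequently,
	\begin{align}
		\bigl|Q(|\bm{x}\pm\bm{y}|)-Q(|\bm{x}|)\bigr|
		&\le\overline{Q}(\bar{\bm{x}}+|\bm{y}|)-\overline{Q}(\bar{\bm{x}})\notag\\
		&\le M\Bigl[(1+2\kappa+\kappa|y_l|)\prod_{j\ne l}(1+\kappa|y_j|)-(1+2\kappa)\Bigr]\notag\\
		&\le M(1+2\kappa)\bigl(e^{\kappa\|\bm{y}\|_1}-1\bigr)
		\le6M\kappa^2\|\bm{y}\|_1=:\Delta .\label{eq:perturb}
	\end{align}

	Now define, for $0\le t\le2$,
	$$
		\varphi(t):=Q(|\bm{1}_J-t\bm{e}_l|)=W(J)\,|1-t|,\qquad
		\psi(t):=Q(|\bm{1}_{J'}-t\bm{e}_l|).
	$$
	The function $\psi$ is affine, because $l\notin J'$ and every monomial of $Q$ is squarefree. Both $\bm{1}_J-t\bm{e}_l$ and $\bm{1}_{J'}-t\bm{e}_l$ are $(s+1)$-sparse. Weak exactness and \eqref{eq:perturb} therefore give
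	$$
		\varphi(t)\le Q(|\bm{1}_{J'}-t\bm{e}_l+\bm{y}|)\le\psi(t)+\Delta,\qquad
		\psi(t)\le Q(|\bm{1}_J-t\bm{e}_l-\bm{y}|)\le\varphi(t)+\Delta .
	$$
	Since $\psi(0)-2\psi(1)+\psi(2)=0$, it follows that
	$$
		2M=|\varphi(0)-2\varphi(1)+\varphi(2)|\le4\Delta=24M\kappa^2\|\bm{y}\|_1 .
	$$
	As $M>0$, we conclude that $\|\bm{y}\|_1\ge1/(12\kappa^2)$.
\end{proof}

We can now prove the main lower bound. The exponent $p$ is chosen of order $\ln n/\ln k$, which makes $\Lambda$ polynomial in $k$, independently of $n$.

\begin{theorem}[General penalties of degree less than $k$]\label{thm:general}
	Let $k\ge2$ and $n\ge2k$. If $(\bm{A},P)$ is $k$-exact and $\deg P\le k-1$, then
	$$
		m\ge\frac{k\ln n}{210\ln k}.
	$$
\end{theorem}

\begin{proof}
	Write $n=k^L$. We have to show that $m\ge kL/210$. Since $m\ge2k$, we may assume that $L>160$, and we may clearly assume that $m\le kL$. Put
	$$
		p:=\lceil L/40\rceil,\qquad D:=k^{8p}.
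	$$
	Then $4\le p\le L/32$, so $D\le n^{1/4}$. The number of monomials of degree $p$ in $m$ variables is at most
	$$
		\binom{m+p}{p}\le\bigl(e(1+m/p)\bigr)^p\le\bigl(e(1+40k)\bigr)^p\le D .
	$$

	\emph{Step 1: balancing.} Let $\bm{v}_j\in\R^D$ list the monomials of degree $p$ in the entries of $\bm{a}_j$, padded with zeros. For each $\bm{f}$ there is $\bm{\phi}$ with $\langle\bm{f},\bm{a}_j\rangle^p=\langle\bm{\phi},\bm{v}_j\rangle$ for all $j$. Apply Lemma~\ref{lem:reweight} with $\alpha:=2D/n$. Delete the columns with $\theta_j=0$, multiply the others by $\theta_j^{1/p}$, and transform $P$ as in Remark~\ref{rem:basic}. The new pair is $k$-exact, and its matrix is $(p,\alpha)$-balanced. It has at least $n/2>m$ columns, so its null space is nontrivial and its penalty is not constant.

	\emph{Step 2: reduction.} Apply Lemma~\ref{lem:reduction} with $d=k-1$. We obtain a form $Q$ of degree $s$ and a matrix, again denoted by $\bm{A}$, with $N\le n$ columns. The pair is weakly $q$-exact, where $q:=k-\nu\ge\max\{k/2,\,s+1\}$. The deleted columns account for at most a fraction $k\alpha\le1/2$ of any sum $\sum_l\langle\bm{f},\bm{a}_l\rangle^{2p}$. Hence $\bm{A}$ is $(p,\beta)$-balanced with
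	$$
		\beta:=4D/n\le4n^{-3/4}<1 .
	$$
	In particular, no $\bm{e}_i$ lies in the row space of $\bm{A}$. So for every $i$ there is a null vector with $h_i\ne0$. Lemma~\ref{lem:reduction} then shows that $W\not\equiv0$, and that $\bm{c}=\bm{0}$ unless $s=2$. Thus Lemmas~\ref{lem:spread} and~\ref{lem:count} apply.

	\emph{Step 3: the case $s\le\max\{2,k/4\}$.} Put $q':=q-s+1\ge2$. Then $q'\ge k/4$: this is clear if $s\le k/4$, and $q'\ge q-1\ge q/2$ if $s\le2$. Some $W_B$ has at least $1/\beta\ge n^{3/4}/4$ nonzero values. By \eqref{eq:WB-nsp}, Remark~\ref{rem:weighted} and $8k\le n^{1/4}$,
	$$
		m\ge\frac{k}{72}\ln\frac{n^{3/4}}{8k}\ge\frac{k\ln n}{144}\ge\frac{kL\ln2}{144}\ge\frac{kL}{210}.
	$$

	\emph{Step 4: the case $s>\max\{2,k/4\}$.} Here $\bm{c}=\bm{0}$, so Lemma~\ref{lem:separation} applies. The points $\bm{A}\bm{1}_J$ with $J$ regular have norm at most $s$. Lemmas~\ref{lem:count} and~\ref{lem:separation} and the bound \eqref{eq:volume} give
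	$$
		(2s\beta)^{-s}\le(1+24s^3\Lambda^2)^m\le(25s^3\Lambda^2)^m .
	$$
	On the left, $(2s\beta)^{-1}\ge n^{3/4}/(8k)\ge n^{1/2}$. On the right,
	$$
		\Lambda^2\le(16kD)^{1/p}\le(16k)^{1/4}k^8\le k^{10},
	$$
	so $25s^3\Lambda^2\le k^{18}$. Taking logarithms yields $18m\ln k\ge(k/8)\ln n$, that is, $m\ge kL/144$. This completes the proof.
\end{proof}

\section{Exact Recovery from $2k$ Measurements at Degree $k$}\label{sec:toeplitz}

This section shows that the degree restriction in Theorem~\ref{thm:general} and the symmetry assumption in Theorem~\ref{thm:symmetric} cannot be relaxed. The ingredients are classical. The measurements are trigonometric moments, as in Prony's method \cite[Chapter 2]{FR}, taken at odd frequencies, as in the symmetric moment curve of Barvinok and Novik \cite{BN}. The determinant expansion is the discrete case of Heine's formula \cite{Szego}. The idea is to use the moment determinant of $|\bm{z}|$ as the penalty and the moment determinant of $\bm{z}$ as its certificate.

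Fix angles $0<\vartheta_1<\cdots<\vartheta_n<\pi$. Let $\bm{A}\in\R^{2k\times n}$ have the columns
\begin{equation}\label{eq:fourier}
	\bm{a}_j:=\bigl(\cos\vartheta_j,\ \sin\vartheta_j,\ \cos3\vartheta_j,\ \sin3\vartheta_j,\ \ldots,\ \cos(2k-1)\vartheta_j,\ \sin(2k-1)\vartheta_j\bigr)^\top .
\end{equation}
Let $\bm{V}\in\mathbb{C}^{k\times n}$ have the entries $V_{aj}:=e^{2\ii(a-1)\vartheta_j}$, and define the Toeplitz determinant
\begin{equation}\label{eq:toeplitz}
	P(\bm{u}):=\det\bigl(\bm{V}\diag(\bm{u})\bm{V}^*\bigr)=\sum_{|J|=k}W(J)\,\bm{u}^J .
\end{equation}
By the Cauchy--Binet and Vandermonde formulas,
$$
	W(J)=|\det\bm{V}_J|^2=\prod_{j<l,\ j,l\in J}4\sin^2(\vartheta_j-\vartheta_l)>0 .
$$
Thus $P$ is a real form of degree $k$.

\begin{theorem}[A penalty of degree $k$]\label{thm:toeplitz}
	For all $1\le k\le n$, the pair $(\bm{A},P)$ defined by \eqref{eq:fourier} and \eqref{eq:toeplitz} is $k$-exact.
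\end{theorem}

\begin{proof}
	For real $\bm{z}$, the vector $\bm{A}\bm{z}$ determines the moments $\widehat{z}(\omega):=\sum_jz_je^{\ii\omega\vartheta_j}$ for all odd $\omega$ with $|\omega|\le2k-1$. The $k\times k$ matrix
	$$
		\bm{T}(\bm{z}):=\bm{V}\diag\bigl(z_1e^{\ii\vartheta_1},\ldots,z_ne^{\ii\vartheta_n}\bigr)\bm{V}^*
	$$
	has the entries $\widehat{z}(2(a-a')+1)$ for $a,a'\in[k]$. Hence it depends only on $\bm{A}\bm{z}$. By the Cauchy--Binet formula,
	\begin{equation}\label{eq:certificate}
		\det\bm{T}(\bm{z})=\sum_{|J|=k}W(J)\prod_{j\in J}z_je^{\ii\vartheta_j},
		\qquad\mbox{so}\qquad|\det\bm{T}(\bm{z})|\le P(|\bm{z}|).
	\end{equation}
	If $\bm{z}$ is $k$-sparse, at most one term of the sum is nonzero, and equality holds. If $\bm{z}$ has more than $k$ nonzero entries, choose two $k$-subsets of its support that differ by exchanging an index $j$ for an index $l$. The ratio of the two corresponding terms is a nonzero real multiple of $e^{\ii(\vartheta_j-\vartheta_l)}$. This is not real, since $0<|\vartheta_j-\vartheta_l|<\pi$. The inequality in \eqref{eq:certificate} is then strict.

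	Let $\bm{x}$ be $k$-sparse, $\bm{A}\bm{z}=\bm{A}\bm{x}$ and $\bm{h}:=\bm{z}-\bm{x}\ne\bm{0}$. Then
	$$
		\sum_jh_je^{-\ii(2k-1)\vartheta_j}\bigl(e^{2\ii\vartheta_j}\bigr)^a=0,\qquad a=0,\ldots,2k-1 .
	$$
	This is a Vandermonde system with distinct nodes, so $\bm{h}$ has more than $2k$ nonzero entries. Hence $\bm{z}$ has more than $k$, and
	$$
		P(|\bm{z}|)>|\det\bm{T}(\bm{z})|=|\det\bm{T}(\bm{x})|=P(|\bm{x}|).\qedhere
	$$
\end{proof}

\begin{remark}
	For $k=2$, the penalty \eqref{eq:toeplitz} is again a difference of squares:
	$$
		P(|\bm{z}|)=\|\bm{z}\|_1^2-\Bigl|\sum_j|z_j|e^{2\ii\vartheta_j}\Bigr|^2 .
	$$
	It recovers all $2$-sparse vectors from four measurements in every dimension. By Theorem~\ref{thm:symmetric}, WDSN needs $\Omega(\ln n)$ measurements for the same task. By Corollary~\ref{cor:gap}, no quadratic penalty avoids the logarithm once $k\ge3$.
\end{remark}

\begin{remark}
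	Theorem~\ref{thm:toeplitz} concerns exact recovery only. We make no claim about algorithms for minimizing \eqref{eq:toeplitz}. Nor can this scheme satisfy an error bound $\|\bm{x}-\hat{\bm{x}}\|_1\le C\sigma_k(\bm{x})_1$ with $C$ independent of $n$, since such a bound forces $m=\Omega(k\ln(en/k))$ for every decoder \cite[Theorem 2.7]{FPRU}.
\end{remark}

The preceding results combine as follows.

\begin{corollary}[Degree thresholds]\label{cor:main}
	There is an absolute constant $C$ such that the following holds for all $k\ge2$ and $n\ge2k$.
	\begin{enumerate}[(i)]
		\item If $d\ge k$, then $m^*(n,k,d)=2k$. If $1\le d\le k-1$, then
		$$
			\max\Bigl\{\frac{k\ln n}{210\ln k},\ \frac{k-d+1}{19}\ln\frac{en}{k}\Bigr\}\le m^*(n,k,d)\le Ck\ln\frac{en}{k}.
		$$
		\item If $d\ge k+1$, then $m^*_{\rm sym}(n,k,d)=2k$. If $1\le d\le k$, then
		$$
			\frac{k}{37}\ln\frac{en}{k}\le m^*_{\rm sym}(n,k,d)\le Ck\ln\frac{en}{k}.
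		$$
	\end{enumerate}
\end{corollary}

\begin{proof}
	The lower bounds are Remark~\ref{rem:basic}, Theorem~\ref{thm:general}, Corollary~\ref{cor:gap} and Theorem~\ref{thm:symmetric}. The upper bound $Ck\ln(en/k)$ is attained by $P=E_1$ and a Gaussian matrix \cite{BDDW,Candes}. The value $2k$ in (i) is attained by Theorem~\ref{thm:toeplitz}. In (ii) it is attained by $P=E_{k+1}$ and the matrix \eqref{eq:fourier}, because $E_{k+1}(|\bm{z}|)$ is zero for $k$-sparse $\bm{z}$ and positive otherwise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In noiseless uniform recovery by global minimization, the benefit of a polynomial penalty is governed by its degree. On any matrix, WDSN extends the recovery range of $\ell_1$ minimization by at most one nonzero entry. For $k\ge2$ and $n\ge2k$, it needs $\Omega(k\ln(en/k))$ measurements. Hence the number of measurements supplied by the RIP analysis of \cite{YH} for Gaussian matrices has the optimal order, even if stability is given up.

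A modest increase of the degree does not change this. For fixed $k\ge2$, a number of measurements independent of $n$ first becomes possible at degree $k$, and at degree $k+1$ for symmetric penalties. At these degrees the minimum $2k$ is already attained.

One quantitative question remains open. For nonsymmetric penalties with $d<k$ and $k-d=o(k)$, our upper and lower bounds differ by a factor of at most $O(\ln k)$, and we do not know which of them is closer to the truth. The theorems also do not address penalties that are not polynomials in the magnitudes, such as $\ell_1-\ell_2$, or the recovery of a single typical signal.

\end{document}
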